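# How far from optimal is single node reduction of scenario trees?

Claude

*Autonomous unpublished manuscript*

**Abstract** Single node reduction shrinks a scenario tree by merging pairs of sibling nodes. Its error is a weighted sum of the $L_r$-distance and the filtration distance. We analyze the version that always performs a cheapest merge, with the same exponent $r$ in both distances. When it is run at one stage, with the preceding stages fixed, its error at that stage stays within a factor of the optimum that depends only on $r$ and the dimension $d$ of the data. This covers two-stage trees of any size and with any probabilities. The best such factor is doubly exponential in $d$. When it is run on all stages at once, no such factor exists, even for three stages and $d=1$. A positive weight on the filtration distance then gives a dimension-free guarantee in terms of the weights and the diameter of the data. For $r=1$ this guarantee does not depend on the number of stages.

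**Keywords** Stochastic programming · Scenario reduction · Filtration distance · Greedy algorithm · Approximation ratio

## 1 Introduction

Optimal scenario reduction is a problem of $k$-median type, and in applications it is mostly solved by greedy rules that go back to Dupačová et al. (2003). The published guarantees for such rules are limited. Forward selection has an unbounded approximation ratio in every dimension $d\ge2$ (Rujeerapaiboon et al. 2022). For backward deletion with optimal reassignment of all $N$ scenarios, the ratio in metric spaces lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$ (Chrobak et al. 2006). Ward's method, which replaces two scenarios by their mean, has a bounded ratio for $d=1$ and a ratio $\Omega((3/2)^d)$ for the squared error in dimension $d$ (Großwendt et al. 2019). Dimension-free constant factors are attained by algorithms of other types, such as local search (Rujeerapaiboon et al. 2022) and the hierarchical constructions of Plaxton (2006) and Lin et al. (2010).

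In multistage models, a reduction must also control the loss of information (Heitsch et al. 2006). For this purpose Heitsch and Römisch (2009) introduced *single node reduction*. It merges a node into a sibling, keeps the value of that sibling, and prices the merge by an $L_r$-term and a filtration term. For two stages and without the filtration term, it is the familiar rule that deletes the scenario with the smallest product of probability and distance. Later methods improve a reduced tree locally in the nested distance (Kovacevic and Pichler 2015; Mimouni et al. 2024). We are not aware of a published comparison between the output of single node reduction and the best reduced tree of the same size.

We give this comparison here. After reviewing the algorithm (Sect. 2), we show that at each stage, given the preceding ones, it is a constant-factor approximation *in every fixed dimension* (Sect. 3). The result holds for all norms, all $r\ge1$, all weights of the two distances and all sizes simultaneously. The factor is doubly exponential in $d$, and this growth is attained for the Euclidean norm (Sect. 4). In Sect. 5 we let all stages compete for the cheapest merge. The dimension then gives no protection, but the filtration term does.

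Some ingredients have precedents. Volume arguments were used to bound the maximal cluster radius or diameter of complete linkage in fixed dimension (Ackermann et al. 2014; Großwendt and Röglin 2017). Großwendt et al. (2019) match greedy steps one to one with parts of the optimal cost, and they use heavy immobile points in their lower bound. Mass that drifts up a tree appears in the example of Chrobak et al. (2006). Our main new tool is Lemma 4, which says that a fixed fraction of the probability collected by any node originates close to that node.

## 2 A review of single node reduction

Let $\xi$ be a scenario tree with node sets $I_1,\dots,I_T$, where $I_1$ is the root. A node $z$ has probability $p_z>0$ and value $\xi^z\in\mathbb R^d$, and $|\cdot|$ is any norm. We write $p(A)=\sum_{z\in A}p_z$ and fix $1\le r<\infty$. The letter $c$ denotes positive constants depending only on $r$, and the constants in $O(\cdot)$ may also depend on $r$.

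A *reduction* $\xi^{\rm red}$ partitions each $I_t$ into blocks and assigns a value in $\mathbb R^d$ to each block. Nodes in a common block must have their predecessors in a common block. The blocks are the nodes of $\xi^{\rm red}$. The $\sigma$-fields $\mathscr F_t$ and $\mathscr F_t^{\rm red}$ are generated by the nodes and the blocks, respectively. They are the natural ones whenever siblings have distinct values. Put

$$D_t=\sup\big\{\|\varphi-\mathbb E[\varphi\,|\,\mathscr F_t^{\rm red}]\|_r:\ \varphi\text{ is }\mathscr F_t\text{-measurable},\ \|\varphi\|_\infty\le1\big\},$$

where $\varphi$ takes values in the normed decision space of stage $t$. The error of the reduction and its error at stage $t$ are

$$\mathcal E=\Big(\sum_{t=2}^T\|\xi_t-\xi_t^{\rm red}\|_r^r\Big)^{1/r}+a\sum_{t=2}^TD_t,\qquad \mathcal E_t=\|\xi_t-\xi^{\rm red}_t\|_r+aD_t. \tag{1}$$

This is criterion (9) of Heitsch and Römisch (2009), with weights $w_1=1$ and $w_2=a\ge0$ and with $r'=r$. The latter choice corresponds to random right-hand sides or, for $r=2$, to random costs and right-hand sides.

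Let $i,j$ be siblings in the current tree, with current probabilities $q_i\le q_j$. *Merging $i$ into $j$* removes $i$ and gives its probability and its successors to $j$. The value of $j$ is unchanged. The step error (19) of Heitsch and Römisch (2009) can be written as

$$e(i,j)=q_i^{1/r}\Big(|\xi^i-\xi^j|+a\,f(q_i/q_j)\Big),\qquad f(u)=\frac{(1+u^{r-1})^{1/r}}{1+u}. \tag{2}$$

The opposite merge has the same filtration term and is therefore never cheaper. For $0<u\le1$ we have $2^{1-r}(1+u)^r\le1+u^{r-1}\le2$. Hence

$$\tfrac12\le f(1)\le1,\qquad f(1)\le f(u)\le\min\{2,f(1)/u\}. \tag{3}$$

The original algorithm may take any merge that fits into the remaining tolerance. We always take one that minimizes (2), with ties broken arbitrarily. In the *stagewise run* the stages $t=2,\dots,T$ are treated in turn, and only pairs at the current stage compete. In the *global run* all sibling pairs compete.

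We first replace the filtration distance by a simpler quantity. A *transversal* is a set $C\subseteq I_t$ containing exactly one node of each block. Let $\gamma(z)$ be its member in the block of $z$, and put

$$\rho(z)=|\xi^z-\xi^{\gamma(z)}|+a\quad(z\notin C),\qquad \rho(z)=0\quad(z\in C).$$

**Lemma 1** *For every reduction and every stage $t$:*

(a) *every transversal satisfies $D_t\le4\,p(I_t\setminus C)^{1/r}$;*

(b) *some transversal satisfies $p(I_t\setminus C)\le2D_t^r$;*

(c) *some transversal satisfies $\sum_zp_z\rho(z)^r\le(2\mathcal E_t)^r$.*

*Proof* The function $\varphi\circ\gamma$ is constant on blocks. Hence $\|\varphi-\mathbb E[\varphi|\mathscr F_t^{\rm red}]\|_r\le2\|\varphi-\varphi\circ\gamma\|_r$, which gives (a).

Now choose $C$ at random, taking $z$ from its block $J$ with probability $p_z/p(J)$. Denote the expectation over this choice by $\mathbf E$. For every $\varphi$ and every $\bar\varphi$ that is constant on blocks, Minkowski's inequality gives

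$$\mathbf E\sum_zp_z|\varphi(z)-\varphi(\gamma(z))|^r\le2^r\|\varphi-\bar\varphi\|_r^r. \tag{4}$$

Take $\varphi(z)=\pm v$, with a unit vector $v$ and independent fair signs, and let $\bar\varphi=\mathbb E[\varphi|\mathscr F_t^{\rm red}]$. Averaging over the signs yields $2^{r-1}\mathbf E\,p(I_t\setminus C)\le2^rD_t^r$, and (b) follows. Combining this with (4) for $\varphi=\xi_t$ and $\bar\varphi=\xi_t^{\rm red}$, we obtain

$$\Big(\mathbf E\sum_z p_z\rho(z)^r\Big)^{1/r}\le2\|\xi_t-\xi_t^{\rm red}\|_r+2^{1/r}aD_t\le2\mathcal E_t .\qquad\square$$

## 3 Bounding the error at one stage

Fix $t$ and any reduction of the stages before $t$. It divides $I_t$ into *families* of siblings.

**Theorem 1** *There is a constant $\Gamma_r(d)\le\exp(c\,10^d)$ with the following property. Let $a\ge0$, and perform cheapest merges at stage $t$ until $n$ nodes remain at that stage. Then*

$$\mathcal E_t\le\Gamma_r(d)\,\mathcal E_t^*,$$

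*where $\mathcal E_t^*$ is the stage-$t$ error of any reduction with at most $n$ blocks at stage $t$, each contained in a family, and with arbitrary block values.*

From now on $\Gamma_r(d)$ denotes the least constant that works for all trees, norms, weights and choices among ties. For $T=2$ there is only one family, so the comparison is with all reductions having at most $n$ scenarios.

### 3.1 Properties of cheapest merges

For $y,z\in I_t$ we write $|y-z|=|\xi^y-\xi^z|$ if they belong to the same family, and $|y-z|=\infty$ otherwise. Let $B(x,R)=\{z\in I_t:|z-x|\le R\}$.

Suppose that $x$ is present just before step $\tau$. Its *cluster* $A_x(\tau)$ consists of the original nodes that it represents. We put $q_x(\tau)=p(A_x(\tau))$, and $h_x(\tau)$ is the distance from $x$ to the nearest other present node. Both $q_x(\tau)$ and $h_x(\tau)$ are nondecreasing in $\tau$.

For a removed node $y$, the symbols $A_y$ and $q_y$ without argument refer to the moment of its removal. Its *length* $\ell_y$ is the distance to the node that receives it. Put

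$$\lambda_y=q_y(\ell_y+a)^r.$$

By (3), the error of the step that removes $y$ is at least $q_y^{1/r}(\ell_y+a/2)$. The error of step $\tau$ is at most $q_x(\tau)^{1/r}(h_x(\tau)+2a)$ for every present $x$. This gives the first two of the following properties.

**(P1)** If $y$ is removed in step $\tau$ or earlier, and $x$ is present just before step $\tau$, then $\lambda_y\le4^rq_x(\tau)(h_x(\tau)+a)^r$.

**(P2)** When $y$ is removed, all other present nodes have distance at least $\ell_y-3a/2$ from it. Thus two removed nodes with lengths at least $\ell\ge3a$ are at least $\ell/2$ apart.

**(P3)** Each $z\in A_x(\tau)$ has a *route* $x=y_0,y_1,\dots,y_m=z$, in which $y_k$ was merged into $y_{k-1}$. Since the lighter node is always the one removed, $q_{y_k}\le2^{-k}q_x(\tau)$ for $k\ge1$.

The length of this route is $P_x(z)=\sum_{k=1}^m\ell_{y_k}\ge|z-x|$.

Property (P2) says nothing about merges shorter than $3a$. At that scale the filtration term may prefer a partner of similar probability to the nearest one. The next lemma therefore packs removed nodes by position and probability together.

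**Lemma 2** *Let $\ell,R,Q>0$. The sum of $q_y$ over all removed $y\in B(x,R)$ with $\ell_y\ge\ell$ and $q_y\le Q$ is at most*

$$c\,(1+8R/\ell)^d(1+a/\ell)^2Q.$$

*Proof* Put $\eta=\ell/(6(\ell+a))$. Let $Y$ be a set of removed nodes with mutual distances at most $\ell/2$, lengths at least $\ell$, and $Q'/(1+\eta)<q_y\le Q'$ for some $Q'$. Let $\tau$ be the step in which the first of them is removed. If $i\ne j$ belong to $Y$ and $q_i(\tau)\le q_j(\tau)$, the minimality of that step gives

$$\frac{(Q')^{1/r}}{1+\eta}\big(\ell+af(1)\big)\le q_i(\tau)^{1/r}\Big(\frac\ell2+af\big(q_i(\tau)/q_j(\tau)\big)\Big).$$

By (3), this implies $q_i(\tau)\ge8^{-r}Q'$. It also implies $q_j(\tau)>(1+\eta)q_i(\tau)$. Otherwise (3) and $q_i(\tau)\le Q'$ would give

$$\ell+af(1)\le(1+3\eta)\big(\ell/2+af(1)\big)<\ell+af(1).$$

Hence $|Y|\le1+r\ln8/\ln(1+\eta)\le c/\eta$.

A ball of radius $R$ in $\mathbb R^d$ can be covered by at most $(1+8R/\ell)^d$ balls of radius $\ell/4$. Apply the bound in each of them with $Q'=Q(1+\eta)^{-k}$, $k\ge0$, and sum the geometric series. $\square$

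### 3.2 The origin of the probability of a node

**Lemma 3** *There is $K_1\ge1$ with $\ln K_1=O(d\ln(d+1))$ such that the following holds. If $x$ is present just before step $\tau$, $0<H<\infty$, $H\ge h_x(\tau)+a$ and $u\ge1$, then*

$$p\{z\in A_x(\tau):P_x(z)>uH\}\le K_1u^{-(r-1/2)}q_x(\tau).$$

*Proof* Let $P_x(z)>uH$. Since $\sum_k1/(2k^2)<1$, there is a first $k$ on the route of $z$ with $\ell_{y_k}>uH/(2k^2)$. Choose $j\ge0$ such that $\ell<\ell_{y_k}\le2\ell$, where $\ell=2^juH/(2k^2)$. Then

$$|x-y_k|\le uH+2\ell\le4k^2\ell,\qquad a\le2k^2\ell .$$

By (P1) and (P3),

$$\frac{q_{y_k}}{q_x(\tau)}\le\min\Big\{2^{-k},\Big(\frac{4H}{\ell}\Big)^r\Big\}\le2^{-k/(2r)}\Big(\frac{8k^2}{2^ju}\Big)^{r-1/2}.$$

Since $z\in A_{y_k}$, we may apply Lemma 2 for each pair $(j,k)$ and add the results. This proves the estimate with

$$K_1=1+c\sum_{k\ge1}\sum_{j\ge0}(33k^2)^d(3k^2)^2(8k^2)^r\,2^{-k/(2r)}2^{-j/2},$$

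which has the stated order. $\square$

Put $u_0=(2K_1)^2$ and $L=28u_0$. For a removed node $y$ we may apply Lemma 3 at the moment of removal, with $H=\ell_y+a$. If this number is zero, we let $H\downarrow0$. We obtain

$$p\big(A_y\cap B(y,u_0(\ell_y+a))\big)\ge q_y/2. \tag{5}$$

The tail exponent exceeds $r-1$ by $1/2$. Integrating the tail therefore gives, for $\ell_y>0$,

$$\sum_{z\in A_y}p_z\big(P_y(z)+\ell_y\big)^{r-1}\le cK_1q_y(\ell_y+a)^{r-1}. \tag{6}$$

**Lemma 4** *Let $K_2=2\exp\big(9^d(\log_2L+5)\big)$. If $x$ is present just before step $\tau$, $0<H<\infty$ and $H\ge\max\{h_x(\tau),La\}$, then*

$$p\big(A_x(\tau)\cap B(x,H/4)\big)\ge q_x(\tau)/K_2.$$

*Proof* Consider the nodes $y$ merged directly into $x$ before step $\tau$. Call $y$ *near* if $\ell_y\le3H/L$, and *far* otherwise. For near $y$ we have

$$\ell_y+u_0(\ell_y+a)\le7u_0H/L=H/4.$$

By (5), at least half of the probability of $A_y$ then lies in $B(x,H/4)$.

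Now fix $j\ge0$ and put $\ell=3\cdot2^jH/L\ge3a$. The far nodes with $\ell<\ell_y\le2\ell$ lie in $B(x,2\ell)$, and by (P2) they are at least $\ell/2$ apart. A comparison of volumes shows that there are at most $9^d$ of them. If such a node is removed in step $\sigma<\tau$, then (P1) gives $q_y\ell^r\le(8H)^rq_x(\sigma)$. Since also $q_y\le q_x(\sigma)$, we get

$$q_y/q_x(\sigma)\le\min\{1,3L2^{-j}\}.$$

During the run, let $\bar q$ be $p_x$ plus the sum of $q_y$ over the near nodes received so far. The quotient $q_x/\bar q$ starts at $1$. It does not increase when a near node arrives, and it is multiplied by $1+q_y/q_x(\sigma)$ when a far node arrives. It is therefore always at most

$$\exp\Big(9^d\sum_{j\ge0}\min\{1,3L2^{-j}\}\Big)\le K_2/2.$$

The part of the cluster in $B(x,H/4)$ has probability at least $\bar q/2$. $\square$

### 3.3 Comparison with an arbitrary reduction

Let $S$ be the set of the $n$ surviving nodes. Call a removed node *long* if $\ell_y\ge2La$. Let $M$ consist of the long nodes and the nodes merged directly into a member of $S$, and put

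$$\Sigma=\sum_{y\in M}\lambda_y.$$

**Proposition 1** *We have $\mathcal E_t^r\le K_3\Sigma$, where $\ln K_3=O(d^2\ln(d+1))$.*

*Proof* The clusters of the nodes merged directly into $S$ partition $I_t\setminus S$. Hence $aD_t\le4\Sigma^{1/r}$ by Lemma 1(a).

If $z$ ends in the cluster of $x\in S$, telescoping along its route gives

$$|z-x|^r\le P_x(z)^r\le r\sum_{y\text{ removed}:\ z\in A_y}\ell_y\big(P_y(z)+\ell_y\big)^{r-1}.$$

Together with (6), this yields

$$\|\xi_t-\xi_t^{\rm red}\|_r^r\le cK_1\sum_{y\text{ removed}}q_y\ell_y(\ell_y+a)^{r-1}. \tag{7}$$

The terms of the sum with $y\in M$ add up to at most $\Sigma$. If $a=0$, there are no other terms.

Let $a>0$. Starting from a removed node $y\notin M$ and following the receivers, we reach a first node $w\in M$ after $k\ge1$ merges, each shorter than $2La$. Let $Y_k(w)$ be the set of these $y$. Its members lie in $B(w,2Lak)$, satisfy $q_y\le2^{-k}q_w$, and have disjoint clusters contained in $A_w$. We treat those with $\ell_y<a/k^2$ directly and apply Lemma 2 to the others:

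$$\sum_{y\in Y_k(w)}q_y\ell_y\le aq_w\Big(k^{-2}+cL(1+16Lk^3)^d(1+k^2)^22^{-k}\Big).$$

The sum over $k$ is at most $aq_w\exp(O(d^2\ln(d+1)))$. For these nodes, $(\ell_y+a)^{r-1}\le(3La)^{r-1}$. Since $a^rq_w\le\lambda_w$, summing over $w\in M$ bounds the remaining terms of (7) as claimed. $\square$

**Proposition 2** *We have $\Sigma\le cK_2L^r(\mathcal E_t^*)^r$.*

*Proof* Apply Lemma 1(c) to the competing reduction to obtain $C$ and $\rho$. Then $|C|\le n$, and $C$ meets every family.

Number the elements of $M$ as $y^1,y^2,\dots$ in *reverse* order of removal, and let $\tau_s$ be the step that removes $y^s$. The $n+s$ nodes of

$$V_s=S\cup\{y^1,\dots,y^s\}$$

are present just before that step. For $x\in V_s$, let $g_s(x)$ be the distance from $x$ to $V_s\setminus\{x\}$. Call $x$ *isolated* in $V_s$ if $g_s(x)\ge La$, and *crowded* otherwise. Define its territory by

$$U_s(x)=\begin{cases}\{z:|z-x|<g_s(x)/2\},&x\text{ isolated},\\ A_x(\tau_s)\cap B(x,La/4),&x\text{ crowded}.\end{cases}$$

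For fixed $s$ the territories are pairwise disjoint. For two crowded nodes this holds because clusters are disjoint, and in the other cases it follows from the triangle inequality. Thus at least $s$ nodes of $V_s$ have a territory that misses $C$.

We can therefore choose, successively for $s=1,2,\dots$, *distinct* nodes $x^s\in V_s$ with $U_s(x^s)\cap C=\emptyset$. Here $g_s(x^s)<\infty$, since otherwise the territory would be a whole family. Put

$$H_s=\max\{g_s(x^s),La\},\qquad R_s=A_{x^s}(\tau_s)\cap B(x^s,H_s/4).$$

We have $h_{x^s}(\tau_s)\le H_s$. If $H_s=0$, then $\lambda_{y^s}=0$ by (P1), and we discard this index. Otherwise $R_s\subseteq U_s(x^s)$, and (P1) and Lemma 4 give

$$\lambda_{y^s}\le8^rK_2\,p(R_s)H_s^r. \tag{8}$$

It remains to bound the overlap of the sets $R_s$. Fix a node $z$.

Suppose first that $z\in R_s$ with $x^s$ isolated in $V_s$. Then $\rho(z)\ge H_s/4$, because $\gamma(z)\notin U_s(x^s)$. If $s'<s$ are two such indices, then $x^{s'}\in V_s\setminus\{x^s\}$, so

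$$H_s\le|x^s-x^{s'}|\le(H_s+H_{s'})/4.$$

Thus $H_{s'}\ge3H_s$. The sum of $H_s^r$ over these indices is therefore at most $\frac32(4\rho(z))^r$.

Suppose next that $z\in R_s$ with $x^s$ crowded in $V_s$. Then $a>0$ and $z\notin C$, so $H_s=La\le L\rho(z)$. There are at most three such indices. At most one has $x^s\in S$, since the final clusters are disjoint. At most one has $x^s$ merged directly into $S$, since the clusters of such nodes are disjoint too. At most one has $x^s$ long, since long nodes are at least $La$ apart by (P2).

Summing (8) over $s$ now gives $\Sigma\le cK_2L^r\sum_zp_z\rho(z)^r$, and Lemma 1(c) completes the proof. $\square$

*Proof of Theorem 1* Propositions 1 and 2 give $\Gamma_r(d)^r\le cK_2K_3L^r$. The logarithm of the right-hand side is $O(9^dd\ln(d+1))=O(10^d)$. $\square$

For $r=1$ and $a=0$, the quantity $\Sigma$ is exactly the accumulated error $\varepsilon_{\rm appr}$ that the algorithm records for the stage. Proposition 2 shows that this certificate is itself within a constant factor of the optimum.

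For stagewise independent inputs, the restriction to given families can be removed.

**Corollary 1** *Let $a=0$. Suppose that, for each $t$, all nodes at stage $t-1$ have the same conditional distribution $\mu_t$ of $\xi_t$. In the stagewise run, reduce each family at stage $t$ separately until at most $b_t$ of its nodes remain. Then $\mathcal E$ is at most $\Gamma_r(d)$ times the error of any reduction in which the nodes at stage $t-1$ have at most $b_t$ successors, $t=2,\dots,T$.*

*Proof* Let $e_t$ be the least $L_r$-error of quantizing $\mu_t$ by $b_t$ points. In any reduction, the original values in each family have conditional distribution $\mu_t$. Thus each competitor has stage error at least $e_t$. Theorem 1, applied to each family as a two-stage tree, bounds the stage error of the algorithm by $\Gamma_r(d)e_t$. $\square$

## 4 The dependence on the dimension

The only doubly exponential constant above is $K_2$. It allows a node to double its probability exponentially many times by receiving distant nodes. We now show that growth of this kind can occur and causes a corresponding error.

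**Theorem 2** *Let $d\ge21$, $m=\lfloor(d-1)/20\rfloor$ and $s=\lceil e^{m/32}\rceil$. There are a two-stage tree in Euclidean $\mathbb R^d$ and a size $n$ for which cheapest merges produce an error at least $\frac12(1.04)^{s/r}$ times the optimal one. This holds for $a=0$ and for all sufficiently small $a>0$, however ties are broken. Consequently,*

$$\ln\ln\Gamma_r(d)=\Theta(d)\qquad(d\to\infty).$$

*Proof* **Construction.** Choose a maximal set of vectors in $\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/4$. By Hoeffding's inequality, each vector excludes at most a fraction $e^{-m/32}$ of the cube. We thus obtain unit vectors $v_1,\dots,v_s$ with mutual distances at least $\sqrt{3/2}>1.22$.

Take twenty orthogonal copies of $\mathbb R^m$ in $\mathbb R^d$ and a unit vector $v_0$ orthogonal to all of them. Let $v_i^{(j)}$ be the image of $v_i$ in copy number $j\bmod20$. Put $\beta=\sqrt3/2$, so that $\beta^{20}/(1-\beta^{20})<0.06$.

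Consider the $2^s$ decreasing words $\sigma=(i_1>\dots>i_k)$ in the letters $1,\dots,s$, and write $|\sigma|=k$. They form an auxiliary tree rooted at the empty word, in which children arise by appending a letter. The scenarios are as follows, with probabilities proportional to the stated weights.

- For each word there is a *light* point $x_\sigma=\sum_{j=1}^k\beta^jv_{i_j}^{(j)}$ of weight $2^{-k}$. The total light weight is $W=(3/2)^s$.
- For each word there is an *anchor* $x_\sigma+2\beta^{k}v_0$. Its weight times the $r$th power of its distance to any other point is chosen larger than $W$.
- There are two *decoys* of weight $W$, at distance $1$ from each other and at distance at least $2$ from all other points.

**Distances.** Let $|\sigma|=k$. The children of $x_\sigma$ are at distance $\beta^{k+1}$ from it, and its parent is at distance $\beta^k$. We claim that every other point is at distance greater than $\beta^k$.

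For a descendant at least two levels down, the copies $k+1$ and $k+2$ contribute at least

$$0.94^2(\beta^2+\beta^4)\beta^{2k}>\beta^{2k}$$

to the squared distance. Exchanging the roles of the two words covers ancestors at least two levels up. If neither word extends the other, they first differ at some position $j\le k$. Their distance is then at least $(1.22-0.12)\beta^j>\beta^k$.

The anchor of a word $\sigma'$ with $|\sigma'|\le k+1$ is at distance at least $2\beta^{k+1}>\beta^k$. If $|\sigma'|\ge k+2$, the anchor is at distance at least $|x_{\sigma'}-x_\sigma|>\beta^k$. The decoys are at distance at least $2$. This proves the claim.

**The run.** Let $a=0$. Each step removes a point that minimizes $q_yh_y^r$, measured in weights, and merges it into a nearest point. We show by induction that, while a light point other than the root remains, each step merges a light point without present children into its parent.

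Such a merge is available at a cost below $W$, so the removed point is light. Suppose that it has word length $k$ and a present child. Let $i$ be the least last letter of a present child. A complete subtree whose top word has length $k+1$ and last letter $j$ has weight $2^{-k-1}(3/2)^{j-1}$. By induction, the point has received the complete subtrees with $j<i$. Its weight is therefore at least

$$2^{-k}+\sum_{j<i}2^{-k-1}(3/2)^{j-1}=2^{-k}(3/2)^{i-1}.$$

The child $i$ has at most half this weight and is a nearest point. Removing that child would be cheaper, which is a contradiction. Hence the removed point has no present child, and by the claim its parent is its unique nearest point.

After $2^s-1$ steps the root has weight $W$, and its distance to all remaining points exceeds $1$. The next step therefore merges the two decoys. This leaves $n=2^s+2$ points and an unnormalized error of at least $W^{1/r}$.

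A competitor of the same size keeps both decoys and merges each light point into its anchor. The $r$th power of its unnormalized error is

$$\sum_{k=0}^s\binom sk2^{-k}(2\beta^k)^r\le2^r(1+\beta/2)^s.$$

Since $(3/2)/(1+\beta/2)>1.046$, the assertion follows for $a=0$.

There are only finitely many possible states. For sufficiently small $a>0$, every cheapest merge is therefore also cheapest for $a=0$. Since $D_2\le2$, the bound persists. The last assertion follows together with Theorem 1. $\square$

The removed decoy is at distance at least $1$ from every survivor. Redistributing the probabilities optimally after the run therefore does not repair the error.

## 5 Reduction of all stages simultaneously

A merge at an early stage can make cheap merges available at later stages, and (2) does not see this. For the global run, the filtration term limits the resulting loss. Let $\Delta$ be the largest distance between two values at the same stage of $\xi$. For $a>0$ put

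$$\kappa=1+\Delta/a.$$

**Theorem 3** (a) *Let $a>0$, and stop the global run at any time. If $\mathcal E^*$ is the error of any reduction with at most the same total number of nodes, then, in any dimension,*

$$\mathcal E\le c\,\kappa\,(T-1)^{1-1/r}\,\mathcal E^*.$$

(b) *For every $\kappa\ge2$ there is an instance with $T=3$ on which the ratio is at least $\kappa/40$. For $T=3$ and $d=1$, the ratio is unbounded over instances with $a>0$, and also over instances with $a=0$.*

*Proof* (a) We count nodes at stages $2,\dots,T$ only. Let $S$ be the set of survivors, $n=|S|$, and let $\Lambda$ be the largest step error of the run. Every $x\in S$, with final probability $q_x$, satisfies

$$\Lambda^r\le(2\kappa a)^rq_x. \tag{9}$$

To see this, consider the tree just before the most expensive step. If $x$ or one of its ancestors has a sibling, the latest such node has the same current probability as $x$. It offers a merge of error at most $q_x^{1/r}(\Delta+2a)$. Otherwise $q_x=1$, and every step has error at most $\Delta+2a$.

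For a removed node $z$ in the final cluster of $x$, put $\delta(z)=|\xi^z-\xi^x|+a$, and put $\delta=0$ on $S$. Then $\delta\le\kappa a$. The successive merges that move $z$ carry probabilities of at least $p_z,2p_z,4p_z,\dots$. By (2) and (3),

$$p_z^{1/r}\delta(z)\le\Lambda\sum_{k\ge0}2^{-k/r}+2\Lambda\le c\Lambda. \tag{10}$$

Apply Lemma 1(b) to each stage of the competitor, and let $C$ be the union of the transversals. Then

$$|C|\le n,\qquad \pi:=\sum_{z\notin C}p_z\le2(\mathcal E^*/a)^r.$$

We split $\sum_zp_z\delta(z)^r$ into three parts. The nodes outside $C$ contribute at most $(\kappa a)^r\pi$.

Next, let $z$ be the only member of $C$ in its final cluster. If $z$ was removed, its receiver had at that moment a cluster of probability at least $p_z$. That cluster misses $C$ and lies in the same final cluster. These nodes therefore also contribute at most $(\kappa a)^r\pi$.

Finally, let $\nu$ be the number of final clusters that miss $C$. Since $|C|\le n$, at most $2\nu$ members of $C$ share their final cluster with another member. By (10) and (9), they contribute at most $c\nu\Lambda^r\le c(\kappa a)^r\pi$.

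Hence $\big(\sum_zp_z\delta(z)^r\big)^{1/r}\le c\kappa\,\mathcal E^*$. On the other hand, Lemma 1(a) and Hölder's inequality give

$$\mathcal E\le\big(1+4(T-1)^{1-1/r}\big)\Big(\sum_zp_z\delta(z)^r\Big)^{1/r}.$$

This proves (a).

(b) Let $0<\varepsilon\le1$ and $a\in\{0,\varepsilon\}$. Choose an even $N$ with $2(2N)^{-1/r}<\varepsilon/2$. Stage 2 has two nodes of probability $1/2$, with values at distance $\varepsilon$. Each has $N$ equiprobable successors with the same values $v_1,\dots,v_N$. These values have mutual distances at least $1$, and $|v_{2k}-v_{2k-1}|=1$ for $k\le N/2$.

The merge at stage 2 has error at least $\varepsilon/2$. There are $N$ disjoint pairs of sibling leaves at distance $1$, and each step touches at most two of these pairs. During the first $N/2$ steps an untouched pair is thus available, and its error is below $\varepsilon/2$. These steps therefore merge only leaves within their original families. They displace probability $1/4$ by a distance of at least $1$, so $\mathcal E\ge1/4$.

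A competitor merges the two nodes at stage 2 and then all leaves with equal values. It has fewer nodes. Since $D_2,D_3\le2$, its error is at most $5\varepsilon$. The ratio is therefore at least $1/(20\varepsilon)$.

Taking $v_k=k$ and letting $\varepsilon\to0$ gives the assertions for $d=1$. Taking the vertices of a regular simplex with unit edges and $a=\varepsilon$ gives $\kappa=1+1/\varepsilon\le2/\varepsilon$, and hence a ratio of at least $\kappa/40$. $\square$

For the canonical weights of Heitsch and Römisch (2009, Eq. (10)), the bound $D_t\le2$ gives

$$\kappa\le1+\frac{2(T-1)\Delta}{\|\xi-\xi^*\|_r},$$

where $\xi^*$ is the best single scenario. For $r=1$, the guarantee in Theorem 3(a) is then governed by the ratio of the diameter of the data to their mean deviation per stage.

## 6 Conclusions

At a single stage, cheapest single node reduction is within a constant factor of the optimum in every fixed dimension, and the worst-case factor is doubly exponential in the dimension. We made no attempt to optimize the constants. Across stages, the filtration term has an algorithmic role in addition to its role in stability theory. Without it the global run has an unbounded ratio already for scalar three-stage trees, and with it the ratio is $O(\kappa)$ for each fixed horizon.

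The analysis does not cover different exponents $r'\ne r$ in the two distances. We also leave open whether the factor $(T-1)^{1-1/r}$ in Theorem 3 is necessary.

## References

Ackermann MR, Blömer J, Kuntze D, Sohler C (2014) Analysis of agglomerative clustering. Algorithmica 69:184–215

Chrobak M, Kenyon C, Young N (2006) The reverse greedy algorithm for the metric k-median problem. Inf Process Lett 97:68–72

Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming: an approach using probability metrics. Math Program 95:493–511

Großwendt A, Röglin H (2017) Improved analysis of complete-linkage clustering. Algorithmica 78:1131–1150

Großwendt A, Röglin H, Schmidt M (2019) Analysis of Ward's method. In: Proceedings of SODA 2019. arXiv:1907.05094

Heitsch H, Römisch W (2009) Scenario tree reduction for multistage stochastic programs. Comput Manag Sci 6:117–133

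Heitsch H, Römisch W, Strugarek C (2006) Stability of multistage stochastic programs. SIAM J Optim 17:511–525

Kovacevic RM, Pichler A (2015) Tree approximation for discrete time stochastic processes: a process distance approach. Ann Oper Res 235:395–421

Lin G, Nagarajan C, Rajaraman R, Williamson DP (2010) A general approach for incremental approximation and hierarchical clustering. SIAM J Comput 39:3633–3669

Mimouni D, Malisani P, Zhu J, de Oliveira W (2024) Scenario tree reduction via Wasserstein barycenters. arXiv:2411.14477

Plaxton CG (2006) Approximation algorithms for hierarchical location problems. J Comput Syst Sci 72:425–443

Rujeerapaiboon N, Schindler K, Kuhn D, Wiesemann W (2022) Scenario reduction revisited: fundamental limits and guarantees. Math Program 191:207–242
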